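# Subquadratic Backup Complexity of Average-Reward Multi-agent Planning via Randomized Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative average-reward planning, the joint action space grows exponentially with the number of agents. We ask how many one-shot team problems must be solved to solve the sequential one. Each one-shot problem is an exact Bellman backup at a single state, which returns a greedy joint action with its reward and transition row. Computation between backups is not charged.

With $S$ states, bias span at most $H$ and accuracy $\epsilon$, value iteration uses $\widetilde O(SH/\epsilon)$ backups and cutting-plane methods use $\widetilde O(S^2)$. We give a randomized algorithm that always returns an $\epsilon$-optimal product policy and uses $S^{3/2}(S(H+1)/\epsilon)^{o(1)}$ backups in expectation, for any number of agents and actions. We also show that a nearly linear number is impossible. At accuracy $1/(8S)$ and with $H\le\sqrt S$, deterministic algorithms need $\Omega(S^{3/2}/\sqrt{\log S})$ backups, and randomized algorithms need $\Omega(S^{4/3})$ when the joint action space may be exponentially large.

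## 1 Introduction

Koppel, Bedi, Ganguly and Aggarwal (2021) study teams whose members observe a common state, hold private rewards, and maximize the long-run average of the mean reward. They decentralize the linear programming (LP) method of Wang (2020). Every agent stores and exchanges an occupancy measure indexed by states and joint actions, so each iteration is exponentially expensive in the number of agents. They close by asking for methods that avoid scaling with the state and action spaces.

Some dependence on joint actions is unavoidable, because a problem with one state is already a general team decision problem. Such one-shot problems often have their own solvers, for example variable elimination on a coordination graph (Guestrin et al., 2001). We therefore isolate the cost added by the dynamics:

> How many one-shot team problems must be solved to find a near-optimal policy?

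We call one such problem a *backup*. Value iteration needs a number of sweeps over the states proportional to the effective horizon. Cutting-plane methods remove this dependence, but they make $\widetilde O(S)$ cuts and may spend a full sweep finding each one. We know of no earlier general bound that is subquadratic in $S$ and subpolynomial in both the horizon and the inverse accuracy.

| Reference | Algorithms | Backups |
|---|---|---|
| Value iteration (Puterman, 1994) | Deterministic | $\widetilde O(SH/\epsilon)$ |
| Cutting planes (Vaidya, 1996) | Deterministic | $\widetilde O(S^2)$ |
| **Theorem 1** | Randomized | $S^{3/2+o(1)}$ |
| **Theorem 2(a)** | All deterministic | $\Omega(S^{3/2}/\sqrt{\log S})$ |
| **Theorem 2(b)** | All randomized | $\Omega(S^{4/3})$ |

*Table 1. Worst-case number of exact backups for unrestricted finite action spaces, when $H\ge1$ and $H/\epsilon$ is polynomial in $S$. The lower bounds hold at $\epsilon=1/(8S)$.*

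Our contributions are as follows.

(i) We prove that a vector-valued martingale with few possible values is close, on average over its steps, to predictable subspaces of small dimension. This lets a few backups test all actions of a state against an ellipsoid of value vectors (Sec. 3).

(ii) We combine these tests with a cutting-plane method whose progress is proportional to the violation found. The result is the subquadratic bound (Sec. 4). It requires neither uniform mixing nor bounded ratios of stationary probabilities.

(iii) We prove the superlinear lower bounds (Sec. 5). No deterministic algorithm has a smaller exponent than ours. For randomized algorithms, a gap between $4/3$ and $3/2$ remains.

**Additional Context.** The sample complexity of average-reward learning is well understood (Jin and Sidford, 2021; Zurek and Chen, 2024), and Jiao et al. (2026) study a federated version. Those bounds grow linearly with the number of actions. We count a different resource and do not improve them. Tkachuk et al. (2023) use greedy oracles for combinatorial actions under linear function approximation.

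Interior-point methods solve the LP in $\widetilde O(\sqrt S)$ iterations but read every action (Lee and Sidford, 2014). The oracle bound of Dong et al. (2022) is nearly linear in the total number of variables of all convex pieces, which here can be $S^2$. The bounds of Carmon et al. (2021) for a maximum of convex functions are polynomial in the inverse accuracy.

Several ingredients come from earlier work:

- Steiner points and mean width were used to chase nested convex bodies by Bubeck et al. (2020).
- Our choice of coordinates is a variant of the minimal mean width position (Giannopoulos and Milman, 2000).
- The weight doubling is due to Clarkson (1995), and the matrix mean is a power mean of Lim and Pálfia (2012).
- The martingale lemma is in the spirit of the entropy method for harmonic functions (Benjamini et al., 2015).
- The lower bounds adapt the hidden chains and walls of Nemirovski (1994) and Bubeck et al. (2019).

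## 2 Problem Formulation

There are $S\ge2$ states and $n$ agents. The joint action lies in the finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. The team reward $r(s,a)\in[0,1]$ is the mean of the local rewards, and $p_{s,a}$ is the distribution of the next state.

**Assumption 1 (Bounded span).** There are $\lambda^*\in\mathbb R$ and $h\in\mathbb R^S$ with $\max h-\min h\le H$ such that
$$\lambda^*+h_s=\max_a\{r(s,a)+p_{s,a}^\top h\}\quad\text{for all }s.$$
The bound $H$ is known.

Every weakly communicating problem satisfies this for some $H$, and $\lambda^*$ is the optimal average reward (Puterman, 1994). A stationary policy is *$\epsilon$-optimal* if its average reward is at least $\lambda^*-\epsilon$ from every state. A deterministic policy is a product of local policies.

A **backup** takes a state $s$ and any $v\in\mathbb R^S$. It returns a maximizer $a$ of $r(s,a)+p_{s,a}^\top v$, together with $r(s,a)$ and $p_{s,a}$. Algorithms access the model only through backups and must work for every tie-breaking rule. Agents that share a random seed and the backup answers can do all other computation separately.

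We use the standard reduction to a discounted problem (see Zurek and Chen, 2024). For $\epsilon\in(0,1/2]$, set
$$\Gamma=(H+1)/\epsilon,\qquad \gamma=1-1/\Gamma,\qquad N=S\Gamma,\qquad \nu=\mathbf 1/S.$$
For a pair $i=(s,a)$, define
$$b_i=e_s-\gamma p_i,\qquad \sigma_i(v)=b_i^\top v-r_i.$$
The optimal discounted value $v^*\in[0,\Gamma]^S$ solves
$$\min_v\ \nu^\top v\quad\text{subject to}\quad \sigma_i(v)\ge0\ \text{ for all }i. \tag{1}$$
We call $\sigma_i(v)$ the *slack* of $i$ at $v$. Unmarked norms are Euclidean.

## 3 Randomized Cutting-Plane Method

The algorithm maintains a polytope $K$, equal to the box $[0,3\Gamma]^S$ intersected with some constraints of (1). To *cut* with $i$ is to add the constraint $\sigma_i\ge0$.

The algorithm runs in phases. Each phase has a scale $\beta>0$, a strictly feasible reference vector $v_0$, and an invertible matrix $B_0$.

### 3.1 The Center

Let $g_0,g$ be independent standard Gaussian vectors in $\mathbb R^S$. For an invertible matrix $B$, put $\xi_B=\tfrac12B_0g_0+Bg-2\beta\nu$, and define
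$$\Phi(K)=\min_B\Big\{\mathbb E\max_{z\in K}\langle\xi_B,z-v^*\rangle-\ln|\det B|\Big\}. \tag{2}$$
The unknown vector $v^*$ contributes only an additive constant. Fix a minimizer $B$, which exists by Lemma 3. Let $z(\xi)$ maximize $\langle\xi,\cdot\rangle$ over $K$; it is unique for almost every $\xi$. The *center* is
$$u=\mathbb E\,z(\xi_B).$$

### 3.2 Testing a State

We would like to check that every slack at $u$ is large relative to $\|B^{-1}b_i\|$. A backup cannot maximize a norm over actions. The next lemma replaces the norm by a few affine functions. The error is a shift of the value vector that does not increase the objective.

**Lemma 1.** There is a number $1\le\kappa\le\exp(O(\sqrt{\ln N\ln\ln N}))$, depending only on $S$ and $\Gamma$, with the following property. For every invertible $B$ there are a vector $\psi$ with $\nu^\top\psi\le0$ and, for each state $s$, a set $\mathcal L_s$ of at most $\kappa$ affine functions, such that
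$$\|B^{-1}b\|-b^\top\psi\ \le\ \max_{\ell\in\mathcal L_s}\ell(p)\ \le\ \kappa\|B^{-1}b\| \tag{3}$$
for every probability vector $p$, where $b=e_s-\gamma p$.

The proof is in Appendix A. These objects depend only on $B$ and $\gamma$, so finding them costs no backups.

Set $L=2\sqrt{\ln(48N)}$ and $\theta=1/(\kappa L)$. State $s$ **fails at level $y$** if some $i=(s,a)$ and $\ell\in\mathcal L_s$ satisfy
$$\theta\ell(p_i)-\sigma_i(u)\ge y\,\sigma_i(v_0). \tag{4}$$
We call $i$ a *witness*. If $\ell(p)=c_0+c^\top p$, the backup at $s$ with vector $(\theta c+\gamma u+\gamma yv_0)/(1+y)$ maximizes the left side of (4) minus the right side. Testing one state at one level therefore costs at most $\kappa$ backups.

### 3.3 Averaging

Define
$$W_K(\beta,B)=\mathbb E\max_{z\in K}\langle Bg-\beta\nu,z-v^*\rangle.$$

**Lemma 2.** Any invertible matrices $B_1,\dots,B_T$ have an invertible *mean* $\bar B$ such that, for all $b$, $K$ and $\beta$,
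$$\|\bar B^{-1}b\|\le\frac1T\sum_t\|B_t^{-1}b\|,\qquad W_K(\beta,\bar B)\le\frac1T\sum_tW_K(\beta,B_t).$$

The proof is in Appendix B.

---

**Algorithm 1. Planning with sampled backups**

Set $q=1/(72\sqrt S)$ and $T=\lceil48\sqrt S\log_2S\rceil$.

1. Make one backup at every state, and cut the box with the returned pairs. Set $\beta=\Gamma^{-2}$, $B_0=I/\Gamma$ and $v_0=2\Gamma^2\mathbf 1$.
2. While $\beta<4S^2$, run a phase. Give every state weight $1$, and repeat (a)–(c) until $T$ triples have been recorded.

   (a) Compute $B$ and $u$ from the current $K$, and $\psi,(\mathcal L_s)$ from Lemma 1.

   (b) Draw $\lceil q^{-1}\ln S\rceil$ states independently in proportion to their weights, and test them at level $1/24$. If one fails, cut with its witness and return to (a).

   (c) Test all states at levels $1/24$ and $\sqrt S$.
   - If some state fails at level $\sqrt S$, cut with that witness.
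   - Otherwise, if the failing states carry more than a fraction $q$ of the weight, cut with one of their witnesses.
   - Otherwise, record $(u,\psi,B)$ and double the weights of the failing states.

   Let $\bar u,\bar\psi$ be the averages of the recorded vectors, and $\bar B$ the mean of the recorded matrices. End the phase by setting, in order,
$$v_0\leftarrow\tfrac{12}{13}(\bar u+\theta\bar\psi)+\tfrac1{13}v_0+\tfrac1{2\beta}\mathbf 1,\qquad B_0\leftarrow\bar B,\qquad\beta\leftarrow2\beta.$$
3. Return a deterministic optimal policy of the discounted problem restricted to the pairs used in cuts.

---

The recorded centers need not be feasible. Each has violations of level below $\sqrt S$, and the doubling ensures that each state fails in only an $O(1/\sqrt S)$ fraction of them. This is enough to correct their average.

## 4 Convergence Analysis

We show that the following invariants hold between phases:
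$$W_K(\beta,B_0)\le4S, \tag{I1}$$
$$\beta\,\nu^\top(v_0-v^*)\le6S, \tag{I2}$$
$$\sigma_i(v_0)\ge\max\Big\{\frac\theta2\|B_0^{-1}b_i\|,\ \frac1{\beta\Gamma}\Big\}\quad\text{for all }i. \tag{I3}$$
Lemmas 3–5 concern a phase that starts with (I1)–(I3) and $\beta<4S^2$.

### 4.1 Progress of the Cuts

The function $\Phi$ serves as a Lyapunov function.

**Lemma 3.** The minimum in (2) is attained, and every minimizer satisfies
$$\mathbb E[z(\xi_B)g^\top]=B^{-\top}. \tag{5}$$
During the phase, $\Phi$ decreases by at most $S(10+\ln(32N^2))$.

**Lemma 4.** Cutting with a witness of level $y\ge1/24$ decreases $\Phi$ by at least $\theta y/(72L)$.

Both proofs are in Appendix C. It follows that the levels of all cuts in a phase sum to at most
$$Y=72\kappa L^2S\,(10+\ln(32N^2))=O(\kappa S\ln^2N). \tag{6}$$

### 4.2 From Phases to Average Reward

**Lemma 5.** The phase always terminates, and (I1)–(I3) hold after its final update. It uses $O(\kappa^2S^{3/2}\ln^3N)$ backups in expectation.

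**Theorem 1.** Under Assumption 1, for every $\epsilon\in(0,1/2]$ and every finite joint action space, Algorithm 1 always returns a deterministic $\epsilon$-optimal policy. Its expected number of backups is at most
$$S^{3/2}\exp\!\big(O(\sqrt{\ln N\ln\ln N})\big),\qquad N=S(H+1)/\epsilon.$$
This is $S^{3/2+o(1)}$ when $(H+1)/\epsilon$ is polynomial in $S$.

Both proofs are in Appendix D. The theorem bounds backups only. We do not claim that the steps between backups are computationally efficient.

## 5 Lower Bounds

**Theorem 2.** There are absolute constants $c,D_0>0$ such that the following holds for every integer $D\ge D_0$. Consider problems with $S$ states that satisfy Assumption 1 with $H=D$, and let $\epsilon=1/(8S)$.

(a) If $D\le c\sqrt{S/\ln S}$, every deterministic algorithm that returns an $\epsilon$-optimal stationary policy needs at least $cSD$ backups on some problem with $O(\log S)$ two-action agents.

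(b) If $D\le S^{1/3}/2$, every randomized algorithm that returns such a policy with probability at least $2/3$ needs at least $cSD$ backups in expectation on some problem with $O(D^2\log S)$ two-action agents.

The proof is in Appendix E. Taking $D$ as large as allowed gives the bounds in Table 1.

In the hard problems, every action resets the state with probability $1/D$. The Bellman operator then contracts the span by $1-1/D$, so value iteration uses $O(SD\log S)$ backups. On this class and in the stated ranges, no rule for prioritizing backups improves on value iteration by more than a logarithmic factor.

## 6 Conclusions

For polynomial horizon and inverse accuracy, an average-reward team problem reduces to $S^{3/2+o(1)}$ exact one-shot team problems, whatever the number of agents. It does not reduce to a nearly linear number of them.

We have not determined the exact exponent. For randomized algorithms it lies in $[4/3,3/2]$. For deterministic algorithms it is at least $3/2$, and we give no deterministic algorithm attaining that value. Efficient implementation and approximate or sampled backups also remain open.

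# Supplementary Material

## A Proof of Lemma 1

### A.1 Martingales with Few Values

**Lemma 6.** Let $m,j\ge1$ be integers. Let $(M_t,\mathcal F_t)_{t=0}^{m^j}$ be a martingale in a Euclidean space, on a finite probability space, such that each $M_t$ takes at most $R$ values. Then there are $\mathcal F_t$-measurable linear subspaces $V_t$ of dimension at most $2jm^2$ with
$$\sum_{t<m^j}\mathbb E\operatorname{dist}(M_{t+1},V_t)\le(1+\ln R)^j\,\mathbb E\|M_{m^j}\|.$$

*Proof.* First let $j=1$. We may assume $\mathbb E\|M_m\|>0$. Define $d\mathbb Q=\|M_m\|\,d\mathbb P/\mathbb E\|M_m\|$. Let $q_t$ be the conditional law under $\mathbb Q$ of the unit vector $Z=M_m/\|M_m\|$, given $\mathcal F_t$. Then
$$M_t=\mathbb E[\|M_m\|\mid\mathcal F_t]\sum_zq_t(z)z,$$
with both sides zero where the first factor vanishes. Hence, for any $\mathcal F_t$-measurable $V_t$,
$$\mathbb E\operatorname{dist}(M_{t+1},V_t)=\mathbb E\|M_m\|\cdot\mathbb E_{\mathbb Q}\operatorname{dist}\Big(\sum_zq_{t+1}(z)z,\,V_t\Big). \tag{7}$$

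Let $V_t$ be spanned by the top $2m^2$ eigenvectors of $\sum_zq_t(z)zz^\top$, or be the whole space if its dimension is smaller. This matrix has trace $1$, so every unit vector $e\perp V_t$ satisfies $\sum_zq_t(z)\langle z,e\rangle^2\le1/(2m^2)$.

Split $q_{t+1}=\min(q_{t+1},2q_t)+(q_{t+1}-2q_t)^+$. By Cauchy–Schwarz, the first part contributes at most $1/m$ to the distance on the right of (7). The second contributes at most
$$\sum_z(q_{t+1}(z)-2q_t(z))^+\le D_{KL}(q_{t+1}\|q_t),$$
because $(x-2)^+\le x\ln x-x+1$ for $x\ge0$. The $\mathbb Q$-expectation of this divergence is the decrease in the conditional entropy of $Z$ from time $t$ to $t+1$. These decreases sum to at most $\ln R$. Summing (7) over the $m$ steps proves the case $j=1$.

For $j>1$, put $\tau=m^{j-1}$. Apply the first case to $M_0,M_\tau,\dots,M_{m\tau}$, obtaining subspaces $U_0,\dots,U_{m-1}$. Let $P_i$ be the projection onto $U_i^\perp$.

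Conditionally on $\mathcal F_{i\tau}$, the process $(P_iM_t)_{i\tau\le t\le(i+1)\tau}$ is a martingale with at most $R$ values at each time. Induction gives subspaces $V_t'$ for it. For $i\tau\le t<(i+1)\tau$, set $V_t=U_i+V_t'$. Then $\operatorname{dist}(M_{t+1},V_t)\le\operatorname{dist}(P_iM_{t+1},V_t')$, so the required sum is at most
$$(1+\ln R)^{j-1}\sum_i\mathbb E\|P_iM_{(i+1)\tau}\|\le(1+\ln R)^j\,\mathbb E\|M_{m^j}\|.\qquad\square$$

### A.2 A Fixed Transition Matrix

Set
$$j=\Big\lceil\sqrt{\ln N/\ln\ln N}\Big\rceil,\quad m=\big\lceil(\Gamma\ln(2N))^{1/j}\big\rceil,\quad J=2jm^2,\quad C=(1+\ln(2S))^j.$$
Then $\kappa=4J+2+4C$ has the size stated in Lemma 1. Let $x_s=B^{-1}e_s$.

Fix any stochastic matrix $P$, and define
$$\mu^\top=\nu^\top(I-\gamma P)^{-1},\qquad d_s=x_s-\gamma\sum_{s'}P_{ss'}x_{s'},\qquad \phi_s=\min_{\dim V\le J}\sum_{s'}P_{ss'}\operatorname{dist}(x_{s'},V).$$
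We claim that
$$\gamma\sum_s\mu_s\phi_s\le2C\sum_s\mu_s\|d_s\|. \tag{8}$$

Start a chain $X_t$ from $\nu$. From $s$, it follows $P$ with probability $\gamma$ and otherwise moves to an absorbing copy $\hat s$. Put $f(s)=x_s$ and $f(\hat s)=\Gamma d_s$. Then $M_t=f(X_t)$ is a martingale with at most $2S$ values. The chain is absorbed at $\hat s$ with probability $\mu_s/\Gamma$. Since $\mathbb E\|M_t\|$ is nondecreasing, it is at most its limit $\sum_s\mu_s\|d_s\|$.

On the event $X_t=s$, any $\mathcal F_t$-measurable $V_t$ of dimension at most $J$ satisfies $\mathbb E[\operatorname{dist}(M_{t+1},V_t)\mid\mathcal F_t]\ge\gamma\phi_s$. Moreover,
$$\sum_{t<m^j}\mathbb P(X_t=s)\ge\mu_s-\Gamma\gamma^{m^j}\ge\mu_s-\frac1{2S}\ge\frac{\mu_s}2.$$
Lemma 6 now gives (8).

### A.3 All Transition Matrices at Once

Let $F$ range over nonnegative $S\times S$ matrices whose row sums $\mu_s$ satisfy $\mu_s=\nu_s+\gamma\sum_{s'}F_{s's}$. These are exactly the matrices $(\mu_sP_{ss'})$ from A.2. Let $\Pi=(\Pi_s)$ range over tuples of symmetric matrices with $0\preceq\Pi_s\preceq I$ and $\operatorname{tr}\Pi_s\le J$. Both sets are compact and convex. The function
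$$G(F,\Pi)=\gamma\sum_{s,s'}F_{ss'}\|(I-\Pi_s)x_{s'}\|-2C\sum_s\Big\|\mu_sx_s-\gamma\sum_{s'}F_{ss'}x_{s'}\Big\|$$
is continuous, concave in $F$ and convex in $\Pi$. By (8), $\max_F\min_\Pi G\le0$. The minimax theorem gives one $\Pi$ with $G(F,\Pi)\le0$ for all $F$.

Consider the auxiliary $\gamma$-discounted problem in which the action at $s$ is any next-state distribution $p$, with reward
$$\gamma\sum_{s'}p_{s'}\|(I-\Pi_s)x_{s'}\|-2C\|B^{-1}b\|,\qquad b=e_s-\gamma p.$$
The action set is compact and the reward is continuous, so an optimal stationary policy exists. Write its value as $\psi/2$. Then $\nu^\top\psi/2=\max_FG(F,\Pi)\le0$. By the Bellman equation, the displayed reward is at most $b^\top\psi/2$.

Let $V_s$ be spanned by $x_s$ and the eigenvectors of $\Pi_s$ with eigenvalue at least $1/2$. Then $\dim V_s\le2J+1$ and $\operatorname{dist}(x,V_s)\le2\|(I-\Pi_s)x\|$ for all $x$. Therefore
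$$\gamma\sum_{s'}p_{s'}\operatorname{dist}(x_{s'},V_s)-b^\top\psi\le4C\|B^{-1}b\|. \tag{9}$$

Let $\mathcal L_s$ consist of the affine functions
$$\ell(p)=\pm\sqrt{2J+1}\,\langle e,B^{-1}b\rangle+\gamma\sum_{s'}p_{s'}\operatorname{dist}(x_{s'},V_s)-b^\top\psi,$$
where $e$ runs through an orthonormal basis of $V_s$. There are at most $4J+2\le\kappa$ of them. The upper bound in (3) follows from (9).

For the lower bound, write $B^{-1}b=x_s-\gamma\sum_{s'}p_{s'}x_{s'}$. Its component in $V_s$ has norm at most $\sqrt{2J+1}\max_e|\langle e,B^{-1}b\rangle|$. Since $x_s\in V_s$, its orthogonal component has norm at most $\gamma\sum_{s'}p_{s'}\operatorname{dist}(x_{s'},V_s)$. $\square$

## B Proof of Lemma 2

Let $\|\cdot\|_*$ be the nuclear norm. The function $\frac1T\sum_t\|XB_t\|_*-\ln|\det X|$ tends to infinity as $\|X\|\to\infty$ or $\det X\to0$, so it has an invertible minimizer $X$. Write $XB_t=A_tO_t$ with $A_t$ positive definite and $O_t$ orthogonal.

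The derivative along $(I+\tau E)X$ at $\tau=0$ is $\frac1T\sum_t\operatorname{tr}(EA_t)-\operatorname{tr}E$. It vanishes for every $E$, so $\frac1T\sum_tA_t=I$.

Set $\bar B=X^{-1}=\frac1T\sum_tB_tO_t^\top$. The function $W_K(\beta,\cdot)$ is convex and is invariant under right multiplication by orthogonal matrices. This proves the second inequality.

For the first, note that $\|B_t^{-1}b\|=\|A_t^{-1}\bar B^{-1}b\|$. Every unit vector $e$ satisfies
$$\|A_t^{-1}e\|\ge e^\top A_t^{-1}e\ge1/(e^\top A_te).$$
By Jensen's inequality, the average of the right side over $t$ is at least $1$. $\square$

## C Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

Let $\rho=1/(8S^2)$. Since $b_i^\top\mathbf 1=1/\Gamma$ and $\|b_i\|_1\le2$, the cube with center $v^*+\rho\mathbf 1$ and half-side $\rho/(2\Gamma)$ is feasible for (1). It lies in the box and hence in $K$.

We have $2\beta\rho\le1$, and $\mathbb E\|\xi_B\|_1\ge\mathbb E\|Bg\|_1$ by symmetry of $g$. So the expression minimized in (2) is at least
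$$-1+\frac1{32S^2\Gamma}\sum_s\|B^\top e_s\|-\ln|\det B|.$$
Hadamard's inequality gives $\ln|\det B|\le\sum_s\ln\|B^\top e_s\|$. The expression therefore tends to infinity as $\|B\|\to\infty$ or $\det B\to0$, and the minimum is attained. Using $ax-\ln x\ge1+\ln a$, we also get $\Phi(K)\ge-S\ln(32S^2\Gamma)$.

At the start of the phase, take $B=I/\Gamma$ and write
$$\xi_B=\tfrac12(B_0g_0-\beta\nu)+\tfrac32(-\beta\nu)+g/\Gamma.$$
Jensen's inequality and (I1) give $W_K(\beta,0)\le W_K(\beta,B_0)\le4S$. Since $K$ lies in the box,
$$\mathbb E\max_{z\in K}\langle g/\Gamma,z-v^*\rangle\le3S/\sqrt{2\pi}\le2S. \tag{10}$$
Thus $\Phi(K)\le10S+S\ln\Gamma$ initially, which bounds the total decrease.

Finally, the support function of $K$ is Lipschitz, with gradient $z(\xi)$ almost everywhere. We may differentiate under the expectation in (2), and the first-order condition is (5). $\square$

### C.2 Proof of Lemma 4

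Drop the index of the witness and put $\sigma_0=\sigma(v_0)$. Write $\xi=\xi_B$ and $X(\xi)=\max\{0,-\sigma(z(\xi))\}$. On the box, $|\sigma|\le4\Gamma$. By (I3), $\sigma_0\ge1/(4S^2\Gamma)$, so the choice of $L$ gives
$$\zeta:=4\Gamma e^{-L^2/2}\le y\sigma_0/6.$$

*Step 1: the random maximizer violates the constraint.* By (5), $\mathbb E[\sigma(z(\xi))g]=B^{-1}b$. Let $G$ be the standard Gaussian coordinate of $g$ along $B^{-1}b$. Splitting at $|G|=L$ gives
$$\|B^{-1}b\|=\mathbb E[\sigma(z(\xi))G]\le L\,\mathbb E|\sigma(z(\xi))|+\zeta=L\big(\sigma(u)+2\mathbb EX(\xi)\big)+\zeta.$$
By (3), $\theta\ell(p)\le\|B^{-1}b\|/L$. Together with (4), this yields
$$\mathbb EX(\xi)\ge(y\sigma_0-\zeta)/2. \tag{11}$$

*Step 2: the cut lowers the support function.* Let $K'$ be the new polytope, and let $h_K,h_{K'}$ be the support functions. Take $\lambda>0$ and $z'=z(\xi+\lambda b)$. Every $z\in K'$ satisfies
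$$\langle\xi,z\rangle\le\langle\xi,z\rangle+\lambda\sigma(z)\le\langle\xi,z'\rangle+\lambda\sigma(z')\le h_K(\xi)+\lambda\sigma(z').$$
Since also $h_{K'}\le h_K$, we obtain $h_K(\xi)-h_{K'}(\xi)\ge\lambda X(\xi+\lambda b)$. Using the old minimizer $B$ in $\Phi(K')$ gives
$$\Phi(K)-\Phi(K')\ge\lambda\,\mathbb EX(\xi+\lambda b). \tag{12}$$

*Step 3: removing the shift.* Choose $\lambda=1/(2L\|B_0^{-1}b\|)$. By (I3), $\lambda\ge\theta/(4L\sigma_0)$. Adding $\lambda b$ to $\xi$ shifts $g_0$ by a vector of length $1/L$. The density ratio is $\exp(G'/L-1/(2L^2))$ for a standard Gaussian $G'$, and it is at least $e^{-3/2}$ when $G'\ge-L$. By (11),
$$\mathbb EX(\xi+\lambda b)\ge e^{-3/2}\big(\mathbb EX(\xi)-\zeta\big)\ge e^{-3/2}y\sigma_0/4.$$
Substitute this into (12) and use $16e^{3/2}<72$. $\square$

## D Proofs of Lemma 5 and Theorem 1

### D.1 Proof of Lemma 5

*Cost.* Each iteration ends with one cut or one record. By (6), there are at most $24Y$ cuts, and at most $Y/\sqrt S$ of them have level $\sqrt S$. So the phase has at most $24Y+T$ iterations.

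Call an iteration *heavy* if the states failing at level $1/24$ carry more than a fraction $q$ of the weight. This is determined before sampling. A heavy iteration ends in a cut, and it reaches step (c) with probability at most $1/S$. Any other iteration that reaches (c) ends in a record or in a cut of level $\sqrt S$. The expected number of tests is therefore at most
$$(24Y+T)\lceil q^{-1}\ln S\rceil+2S\Big(T+\frac Y{\sqrt S}+\frac{24Y}S\Big)=O(\kappa S^{3/2}\ln^3N).$$
Each test costs at most $\kappa$ backups.

*Invariant (I3).* Below, $\beta,v_0,B_0$ denote their values before the update, and $(u_t,\psi_t,B_t)_{t=1}^T$ are the records.

Suppose state $s$ fails in $n_s$ records. Each record multiplies the total weight by at most $1+q$, so $2^{n_s}\le S(1+q)^T$. Hence
$$n_s\le\log_2S+\frac{Tq}{\ln2}\le\frac T{24\sqrt S}.$$
For a pair $i$ at $s$, (3) and the test results give
$$\theta\|B_t^{-1}b_i\|\le\sigma_i(u_t+\theta\psi_t)+y_t\,\sigma_i(v_0),$$
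where $y_t=\sqrt S$ if $s$ fails in record $t$, and $y_t=1/24$ otherwise. The average of $y_t$ is at most $1/12$.

Put $w=\frac{12}{13}(\bar u+\theta\bar\psi)+\frac1{13}v_0$. Averaging and applying Lemma 2 gives
$$\theta\|\bar B^{-1}b_i\|\le\tfrac{13}{12}\sigma_i(w).$$
In particular, $w$ is feasible. Adding $\mathbf 1/(2\beta)$ raises every slack by $1/(2\beta\Gamma)$, which proves the new (I3).

*Invariants (I1) and (I2).* Let $z_t$ be the random maximizer that defines $u_t$, and set
$$\Delta_t=\beta\nu^\top(u_t-v^*),\qquad W_t=\mathbb E\langle\xi_{B_t},z_t-v^*\rangle.$$
Since $v^*\in K$, we have $W_t\ge0$. The polytope only shrinks, so the old (I1) gives $\mathbb E\langle B_0g_0,z_t-v^*\rangle\le4S+\Delta_t$. By (5), $\mathbb E\langle B_tg,z_t-v^*\rangle=S$. Therefore
$$0\le W_t\le3S-\tfrac32\Delta_t. \tag{13}$$
So the average $\bar\Delta$ is at most $2S$. Feasibility of $w$, the inequality $\nu^\top\bar\psi\le0$ and the old (I2) give
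$$0\le\beta\nu^\top(w-v^*)\le\tfrac{12}{13}\bar\Delta+\tfrac6{13}S\le\tfrac{30}{13}S. \tag{14}$$
The new (I2) follows from $\frac{60}{13}S+1\le6S$.

Inequality (14) also gives $\bar\Delta\ge-S/2$. By (13), the average of $W_t$ is at most $4S$. For the final polytope $K$, Jensen's inequality in $g_0$ gives $W_K(2\beta,B_t)\le W_t$. Lemma 2 now gives the new (I1). $\square$

### D.2 Proof of Theorem 1

At initialization, (I1) follows from (10) and $\beta\nu^\top v^*\le1$. The left side of (I2) is at most $2$. Every slack at $v_0$ is at least $2\Gamma-1\ge\Gamma$, which gives (I3) because $\|b_i\|\le2$ and $\theta\le1$.

There are $\lceil\log_2(4N^2)\rceil$ phases. By Lemma 5, the expected number of backups is $O(\kappa^2S^{3/2}\ln^4N)$, which has the stated form.

Let $\hat v$ be the discounted value of the returned policy. It satisfies all retained constraints and lies in the box, so $\hat v\in K$. At termination $\beta\ge4S^2$, and
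$$\beta\nu^\top(v^*-\hat v)\le W_K(\beta,0)\le4S.$$
Since $\hat v\le v^*$, this implies $\hat v\ge v^*-\mathbf 1$.

Let $P$ be the transition matrix of a policy that is greedy for $h$. Its reward vector is $\lambda^*\mathbf 1+(I-P)h$, so its discounted value is
$$\Gamma\lambda^*\mathbf 1+h-(1-\gamma)(I-\gamma P)^{-1}Ph\ \ge\ (\Gamma\lambda^*-H)\mathbf 1.$$
Here we used that $(1-\gamma)(I-\gamma P)^{-1}P$ is stochastic. Hence $\hat v\ge(\Gamma\lambda^*-H-1)\mathbf 1$.

Let $\hat P$ be the transition matrix of the returned policy and $\hat P^\infty$ its Cesàro limit. Its average reward vector is
$$\hat P^\infty(I-\gamma\hat P)\hat v=\hat P^\infty\hat v/\Gamma\ \ge\ (\lambda^*-\epsilon)\mathbf 1.\qquad\square$$

## E Proof of Theorem 2

### E.1 The Hard Problems

In this appendix, $\gamma=1-1/D$ and $D'=\lfloor D/2\rfloor$. Every action resets the state uniformly with probability $1/D$. We describe what happens otherwise.

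State $1$ has reward $1$ and stays where it is. All other states have reward $0$ and two kinds of action:

- A *wall* moves uniformly on a set of $k$ states.
- A *link* moves to one specified state. Each state has at most one link.

Let $d(s)$ be the number of links from $s$ to state $1$, with $d(s)=\infty$ if they never reach it. We will ensure that every wall $U$ satisfies
$$\sum_{s\in U}\gamma^{d(s)}\le\frac k{8D}. \tag{15}$$

Let $V^\pi$ be $1-\gamma$ times the discounted value of $\pi$ in the problem without resets. The average reward of $\pi$ with resets is $\nu^\top V^\pi$. Assumption 1 holds with $h=DV^*$, whose span is at most $D$.

Put $\bar V(s)=\max\{1/8,\gamma^{d(s)}\}$. By (15), every wall has discounted one-step value at most $\gamma(\frac18+\frac1{8D})\le\frac18$ under $\bar V$. The link at $s$ has value at most $\bar V(s)$. Hence $V^*\le\bar V$.

If $1\le d(s)\le D'$, it follows that $V^*(s)=\gamma^{d(s)}\ge1/2$. A policy that takes the link at such a state with probability at most $1/2$ loses at least $3/16$ there. It therefore loses at least $3/(16S)>\epsilon$ in average reward. We conclude:

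> (★) An $\epsilon$-optimal policy takes the link with probability above $1/2$ at every state with $1\le d(s)\le D'$.

Any $A$ action labels can be encoded by $\lceil\log_2A\rceil$ two-action agents. Unused labels are copies of an existing wall and come last in the tie-breaking order.

### E.2 Deterministic Algorithms

Let $k=\lceil16D\log_2S\rceil$. For suitable $c$ and $D_0$, we have $Dk\le S/8$ and $D\ge16$. Give each state $S^2$ labels. Suppose the algorithm always stops after fewer than $D'\lfloor S/8\rfloor$ backups.

An adversary builds a chain $Z=\{z_0=1,z_1,\dots\}$. Initially, every state other than $1$ has one wall, which avoids state $1$. On a backup $(s,v)$ with $s\ne1$, the adversary adds at $s$ a wall on the $k$ largest coordinates of $v$ outside the current $Z$. It returns the best action created so far at $s$, breaking ties by order of creation. The total number of walls is at most $S+DS/16\le DS/8$.

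An epoch ends after every $\lfloor S/8\rfloor$ backups, and the last epoch ends when the algorithm stops. At the end of each epoch, the adversary chooses a new state $z_{i+1}$ and links it to $z_i$. It excludes four kinds of state:

1. states already in $Z$;
2. states queried during this epoch;
3. states that belong to more than $S/8$ walls;
4. states that own a wall containing $z_i$.

Each kind has at most $S/8$ members. For the third, counting incidences gives the bound $Dk\le S/8$. For the fourth, $z_i$ belonged to at most $S/8$ walls when it was chosen, and later walls avoid it. So at least $S/2$ candidates remain.

By averaging, some candidate multiplies $\sum_U2^{|U\cap Z|}$ by at most $1+2k/S$, where the sum runs over all existing walls. The adversary chooses such a candidate. Each new wall adds $1$ to the sum, and there are at most $D'$ epochs. The final sum is therefore at most
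$$(DS/8)(1+2k/S)^{D/2}\le S^2.$$
So $|U\cap Z|\le2\log_2S$ for every wall, and (15) holds.

All past answers remain correct. A wall created later avoids the earlier chain, so it cannot beat the wall created for an earlier query. Every query at $z_{i+1}$ made before its link existed took place before $z_i$ joined $Z$. By the fourth exclusion, $z_i$ was not among the $k$ coordinates selected for that query, so the link cannot beat that wall either.

For the last link, the adversary chooses an unused label to which the output policy gives probability at most $1/2$. By (★), that policy is not $\epsilon$-optimal. This proves (a).

### E.3 Randomized Algorithms

Let $k=8D^2$, so that $Dk\le S$. Draw a uniform permutation $\omega$ of the states. Every state $s\ne1$ has all $k$-element sets as walls. It also has one label for each state $y$. This label is a link to $y$ if $y=\omega(s)$, and is a copy of a fixed wall otherwise. Ties favor the wall labels, in a fixed order.

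At most one state has each finite value of $d$. Thus $\sum_s\gamma^{d(s)}\le D$, and (15) holds.

*Reduction to tests of entries.* A backup $(s,v)$ returns the link only if $v_{\omega(s)}$ exceeds the mean of the $k$ largest coordinates of $v$. Otherwise its answer depends only on $v$. So it can be simulated by at most $k$ questions "is $\omega(s)=y$?", all in row $s$ of the permutation matrix.

Fix the algorithm's coins, and suppose it makes at most $Q$ backups. When it stops, test also the most probable link label of its policy at each state. Count these as $S$ further backups. Divide the run into $E$ epochs of at most $\lfloor S/8\rfloor$ backups, where $E=O(1+Q/S)$.

We disclose some additional entries. A row or column is *crowded* if its nonzero entry is undisclosed and at least $S/8$ of its entries have tested negative. We disclose a crowded row immediately. We disclose crowded columns at the end of each epoch.

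The disclosed entries $s\to\omega(s)$ form disjoint paths and cycles, where an isolated state counts as a path. The *frontier* is the first vertex of the path containing state $1$. The *progress* is its distance to state $1$. Among crowded columns, we disclose the frontier column last.

Stop the process when the progress reaches $D'$, when this path closes into a cycle, or when at least $S/4$ entries are disclosed. Let $R$ be the number of disclosed entries and $F$ the number of distinct frontiers, both counted up to stopping.

*Each entry remains unlikely.* Before stopping, every undisclosed entry has conditional probability at most $4/S$ of being nonzero. To see this, take a consistent permutation with $\omega(s)=y$. At least
$$\tfrac34S-\tfrac14S-\tfrac18S-1\ge\tfrac14S$$
undisclosed rows $s'$ have the property that neither $(s',y)$ nor $(s,\omega(s'))$ has tested negative. Swapping the images of $s$ and $s'$ gives a consistent permutation. The result determines both $s'$ and the original permutation, which proves the bound.

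In an epoch, successful tests disclose at most $k/2$ entries in expectation. Over the whole run, at most $2kE$ rows and columns become crowded. The frontier changes with probability at most $4/S$ per backup, and at most once at the end of each epoch. Hence
$$\mathbb ER\le3kE,\qquad\mathbb EF\le3E.$$

*Progress is slow.* While the frontier is $f$, each row $s$ has at most one opportunity to be matched to $f$, through a test or a disclosure. That opportunity succeeds with probability at most $4/S$. Success increases the progress by the number of vertices in the path ending at $s$. Charge the opportunity this number, capped at $D$.

Paths unchanged since $f$ became the frontier are disjoint, so their charges total at most $S$. Every other path was created by a disclosure during this period, and each disclosure creates at most one path. Over all frontiers, the charges total at most $SF+DR$. Therefore
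$$\mathbb E\min\{\text{progress},D\}\le\frac4S\,(S\,\mathbb EF+D\,\mathbb ER)\le24E.$$

By (★), success requires progress $D'$, or $R\ge S/4$, or a cycle through state $1$ of length at most $D'$. Its probability is at most
$$\frac{24E}{D'}+\frac{12E}D+\frac{D'}S.$$
For $Q\le6cSD$, this is below $1/2$ when $c$ is small and $D_0$ is large.

An algorithm with expected cost below $cSD$ exceeds $6cSD$ backups with probability at most $1/6$. Its success probability over the random $\omega$ is thus below $2/3$. This proves (b). $\square$
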